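# Analysis of Irregular Longitudinal Data With an Unstructured Covariance: Minimax Rates for Efficiency and Prediction

Claude

*Autonomous unpublished manuscript*

Efficient regression and the prediction of individual trajectories both require the within-subject covariance. With irregular visits it is usually given a parametric or smooth form. This article determines how many subjects are needed when no form is assumed. Each of $n$ subjects is seen on at most $J$ of $p$ possible occasions, in an arbitrary noninformative pattern. Under a kurtosis bound and with the mean known, every positive definite covariance matrix can be estimated on the observed schedules, by an exhaustive search, with average squared relative spectral error $O\{(pJ\log n/n)^{1/2}\}$. The logarithm disappears if the variances are bounded above and the smallest eigenvalue is bounded below. Suppose in addition that the subjects' covariance matrices have bounded eigenvalues and that no subject has excessive leverage. Then a polynomial-time recursive form of the minimum generalized variance method estimates a regression coefficient without bias, and its mean squared distance from oracle generalized least squares is $O\{(pJ/n)^{1/2}\}$ times the oracle variance. For $J\ge2$ and $2pJ\le n\le p^3/(4J)$, lower bounds over all estimators show that $(pJ/n)^{1/2}$ is the exact worst-case rate for covariance estimation, prediction, and loss of efficiency in this class.

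KEY WORDS: Generalized least squares; Minimax rate; Minimum generalized variance; Unbalanced design; Varying coefficient model.

## 1. INTRODUCTION

The within-subject covariance enters the analysis of longitudinal data twice. It supplies the weights that make regression estimates efficient, and it supplies the coefficients that predict a subject's trajectory. If all subjects are measured at the same times, it can be left unstructured and estimated by a sample covariance matrix (Kiefer 1980). If visit times differ, most pairs of times are observed together rarely or never, and the usual response is to impose structure.

Fan, Huang, and Li (2007) studied this problem in the model

$$y(t)=x(t)^T\alpha(t)+z(t)^T\beta+\varepsilon(t).\tag{1}$$

They combined a nonparametric variance function with a parametric correlation, fitted by quasi-likelihood or by the minimum generalized variance (MGV) method. They noted that a working family can always be enlarged by mixing in further correlation functions. They also cautioned that a fully nonparametric estimate may rest on few effective observations unless the design is nearly balanced.

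Later work follows two lines. The first keeps a restricted family (Fan and Wu 2008; Young and Shah 2024; Chaudhuri 2026). Minimizing an estimated variance, as in Cragg (1992), then finds the best weights in the family, but these need not be efficient. The second smooths the covariance surface and attains the efficiency bound (Li 2011; Cheng, Honda, and Li 2016). It needs a smooth covariance and pairs of visits that fill the square of times. Methods for general matrices with missing entries likewise need every pair to be observed (Lounici 2014; Cai and Zhang 2016; Verchand, Pensia, Haque, and Kuditipudi 2026).

In this article we enlarge the working family to all covariance matrices and ask what that costs. Suppose that visits fall on $p$ possible occasions, such as days of follow-up, and that each subject has at most $J$ of them. The matrix has about $p^2/2$ entries and need not be identified. We show that the relevant sample size is nevertheless $pJ$.

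* With known mean and bounded kurtosis, an exhaustive search learns the subjects' covariance matrices, on average and in relative spectral norm, once $n/(pJ\log n)\to\infty$. This holds for every positive definite matrix and every noninformative pattern of visits. No logarithm is needed if the variances are bounded above and the smallest eigenvalue below (Theorem 1).
* Under these bounds, with bounded within-subject eigenvalues and leverage conditions, a recursive MGV method comes within $O\{(pJ/n)^{1/2}\}$ of oracle efficiency in polynomial time. The function $\alpha$ may be unrestricted (Theorem 2).
* For $J\ge2$ and $2pJ\le n\le p^3/(4J)$, no procedure improves on the rate $(pJ/n)^{1/2}$ in the worst case over schedules (Theorem 3).

Several ideas are borrowed. The closest precedents are in matrix completion and online learning, where positive definiteness or a max-norm bound gives errors of order $(p/n)^{1/2}$ for single entries under arbitrary sampling (Srebro and Shraibman 2005; Hazan, Kale, and Shalev-Shwartz 2012; Christiano 2014; Cai and Zhou 2016). For bounded $J$ and bounded eigenvalues, that theory already points to the rate in Theorem 1. The new parts are the sharp dependence on $J$, the absence of any conditioning assumption in Theorem 1(a), the regression theory, and the lower bounds.

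Our first estimator adapts the pairwise tests of Baraud, Birgé, and Sart (2017). Its analysis uses Maurey's sampling argument (Pisier 1981), offset symmetrization (Liang, Rakhlin, and Sridharan 2015), and sign-pattern counting as in Srebro, Alon, and Jaakkola (2005). The recursion combines a relative gradient step (Cardoso and Laheld 1996) with the block replacement of Speed and Kiiveri (1986). It is analyzed through a log-determinant potential, the regularizer used by Christiano (2014).

Section 2 describes the covariance estimators and Section 3 the regression estimator. Section 4 gives their sampling properties and the lower bounds. Section 5 applies the results to model (1), and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. ESTIMATION OF COVARIANCE FUNCTION

Subject $i$ is observed on a set $S_i\subset\{1,\dots,p\}$ of $J_i\le J$ occasions, where $J\le p$ and $n\ge2$. We write

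$$y_i=U_i\vartheta+\zeta_i+\varepsilon_i,\qquad E\varepsilon_i=0,\qquad \operatorname{cov}(\varepsilon_i)=\Omega_i,\tag{2}$$

with $\vartheta\in\mathbb R^q$. All moments are conditional on the full design. Model (1) has this form with $\zeta_i=0$ when $\vartheta$ consists of $\beta$ and the values of $\alpha$ on the $p$ occasions. The nonrandom vector $\zeta_i$ allows for approximation error in the mean.

Let $A[S]$ be the principal submatrix of $A$ on $S$. The *unstructured model* is $\Omega_i=\Sigma[S_i]$ for a positive definite $p\times p$ matrix $\Sigma$. Our bounds also allow it to hold only approximately. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_A^2=v^TAv$. For positive definite matrices of the same order $m$, define

$$d(A,B)=\max_{v\ne0}\frac{|v^T(A-B)v|}{v^T(A+B)v},\qquad \mathcal D(A,B)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-m .$$

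Here $\mathcal D$ is twice the Kullback–Leibler divergence of $N(0,A)$ from $N(0,B)$. We have $d=\tanh(t/2)$, where $t$ is the least number with $e^{-t}B\preceq A\preceq e^tB$. Hence $d$ is a metric bounded by 1.

### 2.1 Estimation by Pairwise Comparison

Assume for the moment that the mean is known, so that the $\varepsilon_i$ are observed. To compare positive definite matrices $A$ and $B$ of order at most $J$, choose a basis $v_j$ with

$$v_j^T(A+B)v_l/2=1\{j=l\},\qquad v_j^T(B-A)v_l/2=\rho_j1\{j=l\}.$$

Then $\max_j|\rho_j|=d(A,B)$. For a vector $r$, put

$$X=\sum_j\pi_j\rho_j\{(v_j^Tr)^2-1\},\qquad \pi_j=\rho_j^{2J}\Big/\sum_l\rho_l^{2J},\tag{3}$$

with $X=0$ if $A=B$. The weights concentrate on the directions in which $A$ and $B$ differ most. Let $\psi(A,B,r)$ be $X$ truncated to $[-L,L]$, where $L=37K$ and $K$ bounds the kurtosis (condition 1 in the Appendix).

Given a countable set $\mathcal A$ of $p\times p$ candidates, define

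$$T(A,B)=\sum_{i=1}^n\psi(A[S_i],B[S_i],\varepsilon_i)=-T(B,A).$$

Let $\hat\Sigma$ minimize $\sup_{B\in\mathcal A}T(A,B)$ over $A\in\mathcal A$ to within 1. We use two candidate sets.

(a) Take $k=\max[J,\lceil\{nJ/(p\log n)\}^{1/2}\rceil]$. The candidates are all $GG^T/k$, where $G$ is a rational $p\times k$ matrix in which any $J$ rows are linearly independent.

(b) Given a positive definite guess $\Sigma_0$ and a number $D\ge1$, take $k=\max\{J,\lceil(nJ/D)^{1/2}\rceil\}$. The candidates are $\lceil4ke^{kD}\rceil$ independent draws of $GG^T/k$, where the $k$ columns of $G$ are independent $N(0,\Sigma_0)$.

### 2.2 A Recursive MGV Update

Suppose now that working matrices $R_i$ and a number $\kappa$ are known with $R_i\preceq\Omega_i\preceq\kappa R_i$. One may take $R_i$ proportional to the identity, or use a prespecified parametric covariance. For a positive definite $p\times p$ matrix $A$, let $\Gamma_i(A)$ be obtained from $A[S_i]$ by truncating the eigenvalues of $R_i^{-1/2}A[S_i]R_i^{-1/2}$ to $[1,\kappa]$.

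The update uses one subject $i$, a residual vector $r$, a direction $w\in\mathbb R^{J_i}$, and a step size $\eta$. Write $S=S_i$, $\Gamma=\Gamma_i(A)$, and $\xi=\Gamma^{-1/2}r$. Let $u$ be the unit vector along $\Gamma^{-1/2}w$, with $u=0$ if $w=0$. Set

$$h=\eta\left\{u-\frac{(u^T\xi)\xi}{1+\eta(u^T\xi)^2}\right\},\qquad \Gamma^+=\Gamma^{1/2}\{(I+hu^T)^T(I+hu^T)\}^{-1}\Gamma^{1/2},\tag{4}$$

$$A^+=A+A_{\cdot S}A[S]^{-1}(\Gamma^+-A[S])A[S]^{-1}A_{S\cdot},\tag{5}$$

where $A_{\cdot S}$ and $A_{S\cdot}$ are the columns and rows indexed by $S$. Since $1+u^Th>0$, the matrix $\Gamma^+$ is positive definite. Formula (5) installs $\Gamma^+$ as the block on $S$ and keeps the Gaussian conditional law of the other occasions given $S$. Thus $A^+$ is positive definite, and one subject's data can alter entries that the subject never observed.

To first order in $\eta$, (4) is a normalized descent step for $(a^Tr)^2-2a^Tw$, where $a=\Gamma^{-1}w$. For the direction chosen below, this is the subject's term in the Lagrangian form of the sandwich variance, which is the MGV criterion for a scalar target.

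## 3. ESTIMATION OF REGRESSION COEFFICIENTS

Let the target be $\theta=c^T\vartheta$ with $c\neq0$, for example a component of $\beta$. For a set $\mathcal I$ of subjects, put $F_{\mathcal I}=\sum_{i\in\mathcal I}U_i^TR_i^{-1}U_i$, and write $F$ for the sum over all subjects.

Order the subjects at random and cut the list into groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$ whose sizes differ by at most one. Call a group *balanced* if $F_{\mathcal I}\succeq F/8$, and redraw until all three are balanced. Fix $\Sigma_0$ and $D\ge1$, and put $\eta=\{D/(nJ)\}^{1/2}$.

1. Compute $\tilde\vartheta=F_{\mathcal I_1}^{-1}\sum_{i\in\mathcal I_1}U_i^TR_i^{-1}y_i$ and the residuals $r_i=y_i-U_i\tilde\vartheta$.

2. Start from $A_1=\Sigma_0$. At step $s$, let $\mathcal J_s$ consist of $\mathcal I_3$ and the subjects of $\mathcal I_2$ from the $s$th onward, and compute
$$g_s=\frac{|\mathcal J_s|}{n}\Big\{\sum_{j\in\mathcal J_s}U_j^T\Gamma_j(A_s)^{-1}U_j\Big\}^{-1}c.\tag{6}$$
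Obtain $A_{s+1}$ from (4) and (5), using the $s$th subject $i$ of $\mathcal I_2$ with $r=r_i$ and $w=U_ig_s$.

3. Draw $\tau$ uniformly from $\{1,\dots,|\mathcal I_2|\}$. For $j\in\mathcal I_3$, set $\Gamma_j=\Gamma_j(A_\tau)$ and
$$a_j=\frac{|\mathcal I_3|}{n}\Gamma_j^{-1}U_j\hat F^{-1}c,\qquad \hat F=\sum_{l\in\mathcal I_3}U_l^T\Gamma_l^{-1}U_l.\tag{7}$$

Rotating the roles of the groups defines $a_j$ and $\Gamma_j$ for every subject. The estimator and its estimated variance are

$$\hat\theta=\sum_{j=1}^na_j^Ty_j,\qquad \hat V=\sum_{j=1}^na_j^T\Gamma_ja_j .$$

By construction $\sum_jU_j^Ta_j=c$. The number of matrix operations, and their dimensions, are polynomial in $n$, $p$, and $q$.

## 4. SAMPLING PROPERTIES

In the first theorem the $S_i$ may be fixed or independent random sets. For a nonrandom matrix $A$, define

$$\bar d^2(A,\Omega)=\frac1n\sum_{i=1}^nE\,d^2(A[S_i],\Omega_i),$$

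where the expectation is over $S_i$. Define $\bar d(A,B)$ in the same way, with $B[S_i]$ in place of $\Omega_i$. For fixed schedules, $\bar d^2(\hat\Sigma,\Omega)$ is the average error over the subjects in the study. For identically distributed subjects it is the expected error for a new subject.

**Theorem 1.** Suppose that the mean is known and that the kurtosis bound in condition 1 holds. There is an absolute constant $C$ such that the following hold.

(a) With candidate set (a), for every positive definite $\Sigma$,
$$E\,\bar d^2(\hat\Sigma,\Omega)\le CK\left\{\bar d^2(\Sigma,\Omega)+\sqrt{pJ\log n/n}\right\}.$$

(b) With candidate set (b), for every $\Sigma$ with $\mathcal D(\Sigma,\Sigma_0)\le D$,
$$E\,\bar d^2(\hat\Sigma,\Omega)\le CK\left\{\bar d^2(\Sigma,\Omega)+\sqrt{JD/n}\right\}.$$

The first term vanishes in the unstructured model. Part (a) then places no bound on variances or eigenvalues, and no pair of occasions is required ever to be observed together. For part (b), note that

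$$\mathcal D(\Sigma,\kappa I)\le p\log\kappa\quad\text{if }\Sigma\succeq I\text{ and }\max_t\Sigma_{tt}\le\kappa.\tag{8}$$

This gives the rate $(pJ/n)^{1/2}$. A good parametric guess $\Sigma_0$ permits a smaller $D$.

Next consider a new subject with schedule $S_i$ and covariance $\Omega_i$, whose last measurement is to be predicted from the earlier ones. Let $1+\mathcal E_i$ be the ratio of a rule's mean squared prediction error to that of the best linear predictor.

**Corollary 1.** With the mean known, the linear predictor computed from $\hat\Sigma[S_i]$ satisfies $\min(1,\mathcal E_i)\le144\,d^2(\hat\Sigma[S_i],\Omega_i)$. The same inequality holds for predicting any visit from any subset of the others. The bounds of Theorem 1 therefore apply to the average of $\min(1,\mathcal E_i)$.

We turn to regression with a fixed design. The oracle generalized least squares (GLS) weights, variance, and estimator are

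$$a_i^*=\Omega_i^{-1}U_ig,\quad g=\Big(\sum_iU_i^T\Omega_i^{-1}U_i\Big)^{-1}c,\quad V=\sum_i|a_i^*|_{\Omega_i}^2,\quad \theta^*=\theta+\sum_ia_i^{*T}\varepsilon_i .$$

For Gaussian errors and $\zeta_i=0$, $V$ is the Cramér–Rao bound with known covariance. Two design quantities are needed:

$$\ell=\max_i\operatorname{tr}(F^{-1}U_i^TR_i^{-1}U_i),\qquad M=n\max_i|a_i^*|_{\Omega_i}^2/V .$$

The first is the largest subject leverage, whose average value is $q/n$. The second is bounded when no subject supplies much more than an equal share of $V$. Approximation errors are measured by

$$\Delta_\Omega=\frac1n\sum_i\|R_i^{-1/2}(\Omega_i-\Sigma[S_i])R_i^{-1/2}\|^2,\qquad \Delta_\mu=\sum_i\zeta_i^TR_i^{-1}\zeta_i .$$

**Theorem 2.** Assume conditions 1–3 in the Appendix: bounded kurtosis, $R_i\preceq\Omega_i\preceq\kappa R_i$, $\ell\le1/(32\log6q)$, and $\Delta_\mu\le1$. Let $JD\le n$. Let $\Sigma$ be any matrix with $\mathcal D(\Sigma,\Sigma_0)\le D$ and $R_i\preceq\Sigma[S_i]\preceq\kappa R_i$ for all $i$, and put

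$$\mathcal R=M\left(\sqrt{JD/n}+\Delta_\Omega+\ell^2\right)+\ell+\Delta_\mu .$$

Then, with $C$ depending only on $K$ and $\kappa$,

$$E(\hat\theta-\theta^*)^2\le C\mathcal RV,\qquad E|\hat V/V-1|\le C\mathcal R^{1/2}.\tag{9}$$

Moreover:

(a) If all $\zeta_i=0$, then $\hat\theta$ is unbiased. If the errors are also Gaussian, then $\operatorname{var}(\hat\theta)\le V(1+C\mathcal R)$.

(b) If $\mathcal R\to0$ with $K$ and $\kappa$ fixed, then $\hat V/V\to1$ in probability and $(\hat\theta-\theta)/\hat V^{1/2}\to N(0,1)$ in distribution.

The criterion being optimized is not convex in the covariance, and $\Sigma_0$ need not be a consistent estimate. The dimension $q$ of the mean matters only through the design quantities and the leverage condition.

**Theorem 3.** Let $J\ge2$ and $3J^2\le n\le p^3/(4J)$, and put $\varrho=\min\{1,(pJ/n)^{1/2}\}$. There are a fixed design with $q=1$ and $\zeta_i=0$, and a finite set $\mathcal C$ of matrices satisfying

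$$\Sigma\succeq I,\qquad\max_t\Sigma_{tt}\le3,\qquad\Sigma[S_i]\preceq3I\ \text{ for all }i,\tag{10}$$

for which $M=1$ and $\ell=1/n$ when $R_i=I$. With Gaussian errors and an absolute constant $c_0>0$, the following hold.

(a) Even if the mean is known, every covariance estimator has $\max_{\mathcal C}E\bar d^2(\hat\Sigma,\Sigma)\ge c_0\varrho$.

(b) Even if the mean is known, every prediction rule has $\max_{\mathcal C}n^{-1}\sum_iE\min(1,\mathcal E_i)\ge c_0\varrho$.

(c) Every estimator $\tilde\theta$ has $\sup_{\theta\in\mathbb R,\,\Sigma\in\mathcal C}E(\tilde\theta-\theta)^2/V\ge1+c_0\varrho$.

Part (c) covers biased and nonlinear estimators, not only weighted least squares. Combining the three theorems with (8) gives the minimax rates.

**Corollary 2.** Let $J\ge2$, $n\ge58$, and $2pJ\le n\le p^3/(4J)$. Consider the Gaussian unstructured model with $\zeta_i=0$ and $\Sigma$ satisfying (10). In the worst case over designs, the minimax risks in Theorem 3(a) and (b) are of exact order $(pJ/n)^{1/2}$. So is the minimax excess relative variance in (c), over problems satisfying condition 3 with $M\le M_0$ and $\ell\le M_0(pJ/n)^{1/2}$, for any fixed $M_0\ge1$.

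## 5. COMPARISON AND APPLICATION

### 5.1 Comparison With Traditional Approaches

With $J$ common visits, a common mean, and Gaussian errors, GLS based on the sample covariance has variance $V\{1+(J-1)/(n-J-1)\}$ (see Chaudhuri 2026, lemma 1). It is efficient when $n/J\to\infty$. Corollary 2 shows that, in its range, the worst irregular schedules multiply this requirement by $p$. For bounded $J$, estimating every entry separately would require at least of order $p^2$ subjects, whereas $n/p\to\infty$ suffices here.

The mean can be equally unstructured. In (1), take $x\equiv1$, leave $\alpha$ unrestricted, and let $R_i=I$ with $\Sigma$ satisfying (10). Suppose that $J_i\ge J/2$ and that each occasion is used at least a constant times $nJ/p$ times. Suppose also that subjects come in pairs with a common schedule and opposite values of a covariate $z=\pm1$. Then $F$ is diagonal, $\ell=O(p/n)$, and $M\le6$. Theorem 2 gives $\mathcal R=O\{(pJ/n)^{1/2}\}$ for $\beta$ whenever $n\ge Cp\max(J,\log p)$.

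### 5.2 Continuous Time

Let the visit times be arbitrary points of $[0,1]$, with $J$ fixed and $x$ bounded. Suppose that

$$(\Omega_i)_{jk}=\gamma(t_{ij},t_{ik})+\nu(t_{ij})1\{j=k\},$$

where $\gamma$ is a continuous covariance function and $\nu\ge1$ is continuous. Let $\kappa\ge3$ be a known upper bound for $J\{\gamma(t,t)+\nu(t)\}$. Let $\alpha$ be Hölder continuous of order $s\in(1/2,1]$.

Divide $[0,1]$ into $m=\lceil n^b\rceil$ equal bins, where $1/(2s)<b<1$, and fit $\alpha$ by a step function. Label each visit by its bin and by its rank among that subject's visits in the bin, so that $p=mJ$. Use $R_i=I$, $\Sigma_0=\kappa I$, and $D=p\log\kappa$.

**Corollary 3.** In this setting, suppose that condition 1 holds, $F$ is nonsingular, $M=O(1)$, and $\ell\log n\to0$. Then, for each component of $\beta$, the conclusions of Theorem 2(b) hold, with $V$ the oracle GLS variance for the same step-function basis.

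To see this, form $\Sigma$ by evaluating $\gamma$ at the bin midpoints and adding the midpoint values of $\nu$ to the diagonal. Then (8) applies, $I\preceq\Sigma[S_i]\preceq\kappa I$, and $JD/n\to0$. Uniform continuity gives $\Delta_\Omega\to0$, and $\Delta_\mu=O(nm^{-2s})\to0$. Hence $\mathcal R\to0$. The covariance need not be differentiable, and the pairs of visit times need not have a density.

## 6. DISCUSSION

Positive definiteness is often treated as a constraint to be restored after estimation. The results here show that it can take the place of a correlation model, at a worst-case cost governed by $pJ/n$.

Several questions remain. The estimator of Theorem 1 requires an exhaustive search, and we do not know whether a fast algorithm attains its bound. We also do not know whether the logarithm in part (a) is necessary. Theorem 2 needs working matrices that are correct up to a bounded factor, and we have not proved efficiency without them. The lower bounds concern the worst schedules and are not claimed for $n>p^3/(4J)$; particular designs can be much easier. Finally, the constants have not been optimized and no numerical study is offered.

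## APPENDIX: CONDITIONS AND PROOFS

The conditions are as follows.

1. Subjects are independent. Given the design, $\Omega_i$ is positive definite and $E(v^T\varepsilon_i)^4\le K(v^T\Omega_iv)^2$ for all $v$.
2. $R_i\preceq\Omega_i\preceq\kappa R_i$ for known positive definite $R_i$ and known $\kappa\geq1$.
3. $F$ is nonsingular, $\ell\le1/(32\log6q)$, and $\Delta_\mu\le1$.

We use four published results.

(F1) If $W$ is the average of $k\ge J$ outer products of independent standard normal vectors of dimension at most $J$, then $E\|W-I\|^2\le C_0J/k$ for an absolute $C_0$. This follows from Davidson and Szarek (2001, thm. II.13).

(F2) Any $s\ge v$ polynomials of degree at most $m$ in $v$ real variables have at most $(8ems/v)^v$ sign patterns in $\{-,0,+\}^s$ (Goldberg and Jerrum 1995, cor. 2.1, after Warren).

(F3) Let $n$ nonnegative definite $q\times q$ matrices have sum $I$ and norms at most $\ell$. The sum over a simple random sample of size $fn$ is $\succeq fI/2$, except with probability at most $q\exp\{-f/(8\ell)\}$ (Tropp 2011, thm. 2.2).

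(F4) In a smooth location family with Fisher information $\mathsf I$, every estimator has maximum mean squared error at least $1/\mathsf I$. This is the van Trees inequality with increasingly flat priors (Gill and Levit 1995).

### Proof of Theorem 1

Put $\lambda=1/(8L)$.

*Step 1: one comparison.* Let $r$ have second moment matrix $\Omega$ and satisfy the kurtosis bound. Put $e=d(A,\Omega)$ and $\psi=\psi(A,B,r)$. We claim that

$$E(\psi+\lambda\psi^2)\le-d^2(A,B)/16+5Le^2.\tag{A.1}$$

If $e>1/2$, this follows from $\psi+\lambda\psi^2\le9L/8$ and $d\le1$. It is trivial if $A=B$. So let $e\le1/2$ and $A\ne B$.

Write $s_l=\sum_j\rho_j^{2l}$ and $\bar\rho^2=\sum_j\pi_j\rho_j^2=s_{J+1}/s_J$. By the Cauchy–Schwarz inequality, $s_{l+1}/s_l$ is nondecreasing in $l$. Since $s_0\le J$,

$$\bar\rho^2\ge(s_J/s_0)^{1/J}\ge J^{-1/J}d^2(A,B)\ge d^2(A,B)/2 .$$

Because $v_j^TAv_j=1-\rho_j\le2$, we have $v_j^T\Omega v_j\le6$ and $|v_j^T\Omega v_j-(1-\rho_j)|\le8e$. Hence

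$$EX\le-\bar\rho^2+8e\bar\rho\le-\bar\rho^2/2+32e^2 .$$

Jensen's inequality gives $EX^2\le(36K+1)\bar\rho^2\le L\bar\rho^2$. Finally, $|\psi-X|\le X^2/(4L)$ and $\psi^2\le X^2$. Thus $E(\psi+\lambda\psi^2)\le-\bar\rho^2/8+32e^2$, which proves (A.1).

*Step 2: an oracle inequality.* Fix $A_0\in\mathcal A$. For any $2n$ points $(S,r)$, round the values $\psi(A_0[S],B[S],r)$ down to multiples of $L/n$. Suppose that at most $N$ rounded vectors arise as $B$ ranges over $\mathcal A$. Let $\psi_i(B)=\psi(A_0[S_i],B[S_i],\varepsilon_i)$ and

$$Z=\sup_{B}\sum_i\big[\psi_i(B)-E\{\psi_i(B)+\lambda\psi_i^2(B)\}\big].$$

With primes denoting an independent copy of the data,

$$EZ\le E\sup_B\sum_i\{\psi_i(B)-\psi_i'(B)-\lambda\psi_i'(B)^2\}.$$

Rounding changes the sum by at most $3L$. Now exchange each subject with its copy independently with probability $1/2$, which preserves the joint law. For fixed rounded values $x$ and $x'$, the summand has mean $-\lambda(x^2+x'^2)/2$ and deviates from it by at most $\frac98|x-x'|$. Its moment generating function at $t$ is therefore at most

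$$\exp\{(x^2+x'^2)(-t\lambda/2+81t^2/64)\},$$

which is at most 1 for $t=\lambda/3$. Bounding the maximum of $N$ exponentials by their sum gives $EZ\le3L+24L\log N$.

Put $\Upsilon=Z+5Ln\bar d^2(A_0,\Omega)$. By (A.1), for all $B$,

$$T(A_0,B)\le\Upsilon-n\bar d^2(A_0,B)/16 .$$

In particular $\sup_BT(A_0,B)\le\Upsilon$, so $-T(A_0,\hat\Sigma)=T(\hat\Sigma,A_0)\le\Upsilon+1$. Taking $B=\hat\Sigma$ yields $n\bar d^2(A_0,\hat\Sigma)/16\le2\Upsilon+1$. The triangle inequality now gives, for any $\Sigma$,

$$E\bar d^2(\hat\Sigma,\Omega)\le CK\{\bar d^2(\Sigma,\Omega)+\bar d^2(A_0,\Sigma)+(1+\log N)/n\}.\tag{A.2}$$

*Step 3: the candidates.* Let $Q$ be the law under which $G$ has $k\ge J$ independent $N(0,\Sigma)$ columns. Since $d(A,B)\le\|B^{-1/2}AB^{-1/2}-I\|$, (F1) gives $E_Q\bar d^2(GG^T/k,\Sigma)\le C_0J/k$. Therefore

$$Q(\mathcal G)\ge1/2,\qquad\mathcal G=\{G:\bar d^2(GG^T/k,\Sigma)\le2C_0J/k\}.$$

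For part (a), we may assume $pJ\log n\le n$, since otherwise the bound is trivial. Then $J\le n$, $pk\le Cn$, and $k$ is of order $\{nJ/(p\log n)\}^{1/2}$. By rational approximation there is a candidate $A_0$ with $\bar d^2(A_0,\Sigma)\le3C_0J/k$.

To bound $N$, put $\bar A=(A+B)/2$ and $H=(B-A)\bar A^{-1}/2$. Then (3) reads

$$X=\frac{r^T\bar A^{-1}H^{2J+1}r-\operatorname{tr}H^{2J+1}}{\operatorname{tr}H^{2J}} .$$

Take $A=A_0[S]$ and $B=(GG^T/k)[S]$, and multiply numerator and denominator by $(\det\bar A)^{2J+2}$. Both become polynomials in $G$ of degree at most $8J^2$. The denominator is nonnegative and vanishes only when $A=B$. Each rounded value is thus determined by the signs of $2n+2$ polynomials of that degree. Applying (F2) to all $2n$ points gives $\log N\le Cpk\log n$. Substitution in (A.2) proves (a).

For part (b), we may assume $JD\le n$. Let $\Pi$ be the law from which the candidates $G$ are drawn. Then $\mathrm{KL}(Q,\Pi)\le kD/2$. The data-processing inequality gives

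$$\mathrm{KL}(Q,\Pi)\ge Q(\mathcal G)\log\{1/\Pi(\mathcal G)\}-\log2,$$

so $\Pi(\mathcal G)\ge e^{-kD}/4$. The probability that no candidate lies in $\mathcal G$ is at most $e^{-k}\le J/k$. Otherwise, apply (A.2) conditionally on the candidates, with $N=\lceil4ke^{kD}\rceil$ and hence $\log N\le3kD$. Since $J/k+kD/n\le C(JD/n)^{1/2}$, part (b) follows.

### Proof of Corollary 1

Write $\hat\Omega=\hat\Sigma[S_i]$, $\Omega=\Omega_i$, and $e=d(\hat\Omega,\Omega)$. We may assume $e\le1/2$. Then $\hat\Omega\succeq\Omega/3$ and $\|\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\|\le4e$.

Let $w^T\varepsilon$ and $w^{*T}\varepsilon$ be the prediction errors based on $\hat\Omega$ and $\Omega$. The vector $v=w-w^*$ vanishes at the predicted visit, while $\hat\Omega w$ and $\Omega w^*$ vanish at all other visits. Hence

$$|v|_\Omega^2/3\le|v|_{\hat\Omega}^2=v^T(\Omega-\hat\Omega)w^*\le4e|v|_\Omega|w^*|_\Omega .$$

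It follows that $\mathcal E_i=|v|_\Omega^2/|w^*|_\Omega^2\le144e^2$. Passing to a subset of visits does not increase $d$.

### Proof of Theorem 2

Change coordinates within each subject so that $R_i=I$. This alters neither the estimator nor the quantities in the theorem. The matrices $\Omega_i$, $\Sigma[S_i]$, and $\Gamma_i(A)$ then have eigenvalues in $[1,\kappa]$. Note that $\eta J\le1$.

*Step 1: one update.* Let $r=\varepsilon_i+b$ with $b$ fixed, and put $\delta=|(I-\Gamma^{-1/2}\Omega_i\Gamma^{-1/2})u|$. We claim that

$$E\mathcal D(\Sigma,A^+)\le\mathcal D(\Sigma,A)-\tfrac12\eta\delta^2+C\eta\{\|\Omega_i-\Sigma[S]\|^2+|b|^4\}+C\eta^2J.\tag{A.3}$$

Because (5) preserves the conditional law given $S$, the chain rule for Kullback–Leibler divergence gives

$$\mathcal D(\Sigma,A^+)-\mathcal D(\Sigma,A)=\mathcal D(\Sigma[S],\Gamma^+)-\mathcal D(\Sigma[S],A[S]).$$

In an eigenbasis of $A[S]$ with eigenvalues $\mu_j$, the last divergence equals $\sum_j(\sigma_j/\mu_j+\log\mu_j)$ plus a constant. Here the $\sigma_j\in[1,\kappa]$ are the diagonal entries of $\Sigma[S]$. Truncation moves each $\mu_j$ toward $\sigma_j$, so $\mathcal D(\Sigma[S],\Gamma)\le\mathcal D(\Sigma[S],A[S])$. This settles the case $u=0$.

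Otherwise put $\Lambda=\Gamma^{-1/2}\Sigma[S]\Gamma^{-1/2}$ and $x=(u^T\xi)^2$. Then $\|\Lambda\|\le\kappa$, and

$$\mathcal D(\Sigma[S],\Gamma^+)-\mathcal D(\Sigma[S],\Gamma)=2u^T\Lambda h+|h|^2u^T\Lambda u-2\log(1+u^Th).$$

From (4) we have

$$1+u^Th\ge\frac{1+\eta}{1+\eta x},\qquad|h|^2\le2\eta^2(1+x|\xi|^2),\qquad|h-\eta(I-\xi\xi^T)u|\le\eta^2x|\xi|^2 .$$

The difference of divergences is therefore at most

$$-2\eta\,u^T(I-\Lambda)(I-\xi\xi^T)u+4\kappa\eta^2(1+x|\xi|^2).$$

Write $E\xi\xi^T=\Lambda+\Xi$, so that $\|\Xi\|\le\|\Omega_i-\Sigma[S]\|+|b|^2$. The first term has expectation at most $-\eta|(I-\Lambda)u|^2+\eta\|\Xi\|^2$. Moreover,

$$|(I-\Lambda)u|^2\ge\delta^2/2-\|\Omega_i-\Sigma[S]\|^2 .$$

Condition 1 and Minkowski's inequality give $(Ex^2)^{1/2}\le C(1+|b|^2)$ and $(E|\xi|^4)^{1/2}\le C(J+|b|^2)$. Hence $Ex|\xi|^2\le CJ(1+|b|^4)$. Since $\eta J\le1$, (A.3) follows.

*Step 2: the recursion.* For the analysis, draw the ordering without rejection, and set $g_s=0$ if the matrix in (6) is singular. Condition 3 and $\ell\ge1/n$ ensure that each group has at least $n/4$ subjects. By (F3), a group is unbalanced with probability at most $q\exp\{-1/(32\ell)\}\le1/6$. All three are thus balanced with probability at least $1/2$. It suffices to bound expectations of nonnegative variables on that event, since rejection at most doubles them.

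Condition on a balanced $\mathcal I_1$. For $j\notin\mathcal I_1$ we have $r_j=\varepsilon_j+b_j$, where

$$b_j=\zeta_j-H_j(\varepsilon+\zeta)_{\mathcal I_1},\qquad H_j=U_jF_{\mathcal I_1}^{-1}U_{\mathcal I_1}^T,$$

and the subscript $\mathcal I_1$ denotes stacking. Here $\operatorname{tr}H_jH_j^T\le8\ell$. Every linear combination of the errors has kurtosis at most $K+3$. Using $\Delta_\mu\le1$, we obtain

$$n^{-1}\sum_{j\notin\mathcal I_1}E|b_j|^4\le C(\ell^2+1/n).$$

Given the subjects used before step $s$ and their data, $\mathcal J_s$, $A_s$, and $g_s$ are fixed. The next subject is uniform on $\mathcal J_s$, and its error is independent of the past. Let $\delta_{j,s}$ be the value of $\delta$ that would arise if that subject were $j$. Average (A.3) over $j\in\mathcal J_s$ and sum over $s$. Because $\mathcal D\ge0$ and $\mathcal D(\Sigma,A_1)\le D$,

$$E\,\frac1n\sum_{j\in\mathcal J_\tau}\delta_{j,\tau}^2\le C\left(\frac D{\eta n}+\eta J+\Delta_\Omega+\ell^2+\frac1n\right)\le C\left(\sqrt{JD/n}+\Delta_\Omega+\ell^2\right).\tag{A.4}$$

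*Step 3: from directional errors to weights.* Assume that $\mathcal I_3$ is balanced. Write $\mathcal J=\mathcal J_\tau$, $\delta_j=\delta_{j,\tau}$, and $\Gamma_j=\Gamma_j(A_\tau)$. For $j\in\mathcal J$, put

$$\hat a_j=\Gamma_j^{-1}U_jg_\tau,\qquad e_j=\hat a_j-a_j^*,\qquad k_j=\Gamma_j\hat a_j-\Omega_ja_j^*=U_j(g_\tau-g).$$

There are two expansions,

$$k_j=\Gamma_je_j+(\Gamma_j-\Omega_j)a_j^*=\Omega_je_j+(\Gamma_j-\Omega_j)\hat a_j .$$

Let $\nu_j$ be the smaller of the norms of the two remainder terms. Then $e_j^Tk_j\ge|e_j|^2-\nu_j|e_j|$ and $|k_j|\le\kappa|e_j|+\nu_j$.

The definition of $\delta_j$ gives $|(\Gamma_j-\Omega_j)\hat a_j|\le\kappa\delta_j|\hat a_j|$. If $|e_j|\ge2\kappa|a_j^*|$, then $\nu_j\le\kappa|a_j^*|\le|e_j|/2$. Otherwise $|\hat a_j|\le3\kappa|a_j^*|$. In both cases,

$$\nu_j\le|e_j|/2+3\kappa^2\delta_j|a_j^*| .$$

Let $\mathsf e^2$, $\mathsf k^2$, and $\mathsf h^2$ be the sums over $\mathcal J$ of $|e_j|^2$, $|k_j|^2$, and $\delta_j^2|a_j^*|^2$. We have shown that

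$$\sum_{\mathcal J}e_j^Tk_j\ge\mathsf e^2/2-3\kappa^2\mathsf h\mathsf e,\qquad\mathsf k\le C(\mathsf e+\mathsf h).$$

For a set $\mathcal I$, define $\chi_{\mathcal I}=(|\mathcal I|/n)c-\sum_{j\in\mathcal I}U_j^Ta_j^*$. By (6), $\sum_{\mathcal J}U_j^Te_j=\chi_{\mathcal J}$. Since $F_{\mathcal J}\succeq F/8$,

$$\sum_{\mathcal J}e_j^Tk_j=\chi_{\mathcal J}^T(g_\tau-g)\le\sqrt8\,|\chi_{\mathcal J}|_{F^{-1}}\mathsf k .$$

Together these inequalities imply $\mathsf e^2+\mathsf k^2\le C(\mathsf h^2+|\chi_{\mathcal J}|_{F^{-1}}^2)$.

For $j\in\mathcal I_3$, (7) gives

$$a_j-\hat a_j=\Gamma_j^{-1}U_j\hat F^{-1}\Big(\chi_{\mathcal I_3}-\sum_{l\in\mathcal I_3}U_l^Te_l\Big).$$

We have $\hat F\succeq F/(8\kappa)$ and $|\sum_{\mathcal I_3}U_l^Te_l|_{F^{-1}}\le\mathsf e$. Hence $\sum_{\mathcal I_3}|a_j-\hat a_j|^2\le16\kappa(|\chi_{\mathcal I_3}|_{F^{-1}}^2+\mathsf e^2)$, and so

$$\sum_{j\in\mathcal I_3}\{|a_j-a_j^*|^2+|\Gamma_ja_j-\Omega_ja_j^*|^2\}\le C\big(\mathsf h^2+|\chi_{\mathcal J}|_{F^{-1}}^2+|\chi_{\mathcal I_3}|_{F^{-1}}^2\big).$$

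Now $\mathsf h^2\le MVn^{-1}\sum_{\mathcal J}\delta_j^2$, which is controlled by (A.4). Before rejection, $\mathcal J_s$ and $\mathcal I_3$ are simple random samples, and $\sum_{j=1}^nU_j^Ta_j^*=c$. The variance formula for a sample total gives, for either set,

$$E|\chi|_{F^{-1}}^2\le\sum_{j=1}^n|U_j^Ta_j^*|_{F^{-1}}^2\le\ell V .$$

Adding the three rotations, we conclude that

$$E\sum_{j=1}^n\{|a_j-a_j^*|^2+|\Gamma_ja_j-\Omega_ja_j^*|^2\}\le C\mathcal RV.\tag{A.5}$$

*Step 4: conclusions.* From (7) and $c^TF^{-1}c\le V$, we have the deterministic bound $\sum_j|a_j|^2\le CV$. Write

$$\hat\theta-\theta^*=\sum_j(a_j-a_j^*)^T\varepsilon_j+\sum_ja_j^T\zeta_j .$$

Given the ordering, the weights of a group are independent of that group's errors. Each group's part of the first sum therefore has mean zero, and its second moment is at most $C\mathcal RV$ by (A.5). The square of the second sum is at most $CV\Delta_\mu$. This proves the first bound in (9) and the unbiasedness in (a). The second bound follows from (A.5) and the Cauchy–Schwarz inequality applied to

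$$\hat V-V=\sum_ja_j^T(\Gamma_ja_j-\Omega_ja_j^*)+\sum_j(a_j-a_j^*)^T\Omega_ja_j^* .$$

When all $\zeta_i=0$, the difference $\hat\theta-\theta^*$ is unchanged if $U_i\vartheta'$ is added to every $y_i$. It is thus a function of the oracle GLS residuals and the auxiliary randomization. For Gaussian errors these are independent of $\theta^*$, so $\operatorname{var}(\hat\theta)=V+E(\hat\theta-\theta^*)^2$. This completes (a).

Finally, $V^{-2}\sum_iE(a_i^{*T}\varepsilon_i)^4\le KM/n\le K\mathcal R$. Lyapunov's theorem and (9) give (b).

### Proof of Theorem 3

If $n<pJ$, use only $p_0=\lfloor n/J\rfloor\ge3J$ occasions. Then $p_0J\le n\le2p_0J\le p_0^3/(4J)$. It therefore suffices to treat $pJ\le n\le p^3/(4J)$. Unused occasions receive independent standard normal errors.

*The design.* Put $m=\lfloor\{n/(pJ)\}^{1/2}\rfloor\ge1$. Take $m$ disjoint early windows of $J-1$ occasions each, followed by $\lfloor p/2\rfloor$ late occasions. These fit because $mJ\le(nJ/p)^{1/2}\le p/2$.

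A *cell* $(w,t)$ consists of subjects seen throughout window $w$ and at late occasion $t$. Give each cell $\mu$ or $\mu+1$ subjects, where $\mu=\lfloor n/(m\lfloor p/2\rfloor)\rfloor$. Then

$$2mJ\le\mu\le6(nJ/p)^{1/2}.$$

Let $U_i$ be the indicator of the late visit, and let $\theta=\vartheta$.

*The covariances.* Put $\omega^2=1/(16\mu)$, and choose $\phi_{wt}\in\{-\omega,\omega\}^{J-1}$ for each cell. Let the errors in window $w$ be $f_w+e_w$, and let the error at $t$ be $2\sum_w\phi_{wt}^Tf_w+e_t$. All components of the $f$'s and $e$'s are independent standard normal. These matrices form $\mathcal C$.

We have $\Sigma\succeq I$, the late variances are at most $9/8$, and $|\phi_{wt}|^2\le1/32$. Hence (10) holds. A subject in a cell with parameter $\phi$ supplies early measurements $x_i\sim N(0,2I)$ and a late measurement

$$y_i^{\rm late}=\theta+\phi^Tx_i+\sigma e_i,\qquad\sigma^2=1+(4m-2)(J-1)\omega^2\in[1,9/8],$$

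where $e_i$ is standard normal and independent of $x_i$. The value of $\sigma$ does not depend on the signs. Thus $V=\sigma^2/n$, $M=1$, and $\ell=1/n$.

Give the signs independent uniform priors, and suppose that $\theta$ is known. Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most $4(\mu+1)\omega^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The Bayes risk for that coordinate is therefore at least $\omega^2/2$. In every cell, every estimator satisfies

$$E|\hat\phi-\phi|^2\ge\epsilon:=(J-1)\omega^2/2\ge(pJ/n)^{1/2}/384.\tag{A.6}$$

*Parts (a) and (b).* Given the data, project a centered prediction rule onto the linear functions of $x$, taking the projection to be zero if the rule is not square integrable. Truncate the coefficients to $[-\omega,\omega]$, and call the result $\hat\phi$. Then $\mathcal E_i\ge2|\hat\phi-\phi|^2/\sigma^2$ and $|\hat\phi-\phi|^2\le1/8$. Hence $\min(1,\mathcal E_i)\ge|\hat\phi-\phi|^2$, and (A.6) gives (b). The inequality in Corollary 1 holds for any covariance estimator, so it converts (b) into (a).

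*Part (c).* After averaging over the signs, the data form a location family in $\theta$ whose density is a finite Gaussian mixture. Its score is the posterior mean of $\sigma^{-2}\sum_i(y_i^{\rm late}-\theta-\phi^Tx_i)$, where $\phi$ belongs to the cell of subject $i$. Given $\theta$, the posterior factorizes over cells. Let $\bar\phi$ and $\Psi$ be the posterior mean and covariance in a cell, and let $s$ be the sum of its $x_i$. The Fisher information is

$$\mathsf I=\frac n{\sigma^2}-\frac1{\sigma^4}\sum_{\rm cells}E\,s^T\Psi s .$$

Reversing the sign of $(x_i,y_i^{\rm late}-\theta)$ for one subject preserves both the law of the data and $\Psi$. Cross terms between subjects therefore have mean zero. If $X$ is the matrix with the cell's $n_c$ vectors $x_i^T$ as rows, it follows that

$$E\,s^T\Psi s=E|X(\phi-\bar\phi)|^2 .$$

The matrix $X$ is independent of $\phi$, and $E(X^TX)^{-1}=I/\{2(n_c-J)\}$. Since $n_c\ge2J$, we have $E\phi^T(X^TX)^{-1}\phi\le2\epsilon/n_c$. By (A.6) and the Cauchy–Schwarz inequality,

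$$\epsilon\le E|\phi-\bar\phi|^2=E\phi^T(\phi-\bar\phi)\le(2\epsilon/n_c)^{1/2}\{E|X(\phi-\bar\phi)|^2\}^{1/2}.$$

Thus $E\,s^T\Psi s\ge n_c\epsilon/2$. Summing over cells gives $\mathsf I\le V^{-1}(1-\epsilon/3)$. By (F4), every estimator has maximum mean squared error at least $V(1+\epsilon/3)$. This proves (c).
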